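# The accuracy attainable by deterministic methods for nonsmooth weakly convex functions with inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** Let an $L$-Lipschitz, $\rho$-weakly convex function be minimized over a convex body in $\mathbb R^n$, using values and subgradients with arbitrary errors bounded by $\sigma$ and $\theta$. We determine, up to a logarithmic factor, the smallest proximal stationarity residual that a deterministic method can guarantee with polynomially many oracle calls. It is
$$\min\{L,\ \theta,\ (n\rho\sigma L^2)^{1/4},\ n\sqrt{\rho\sigma}\}.$$
The methods attaining it need $L$ and $\rho$, and one of them evaluates the function slightly outside the feasible set. The lower bound holds for every deterministic method with $N$ calls, provided that $N+2\le e^{n/4096}$ and the feasible set contains a large enough ball. For convex functions on a ball of radius $R$, the corresponding optimality gap is $\min\{LR,\theta R,(n\sigma L^2R^2)^{1/3},n^2\sigma\}$. Thus, in convex minimization from values alone, the relative noise tolerated by deterministic methods is, up to logarithms, the square of that tolerated by randomized ones. The main tool is a deterministic way to obtain cutting planes of a nonsmooth function from noisy values, by first moving uphill.

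**Keywords** Nonsmooth optimization · Nonconvex optimization · Inexact information · Derivative-free optimization · Oracle complexity · Inscribed ellipsoids

**Mathematics Subject Classification** 90C56 · 90C60 · 49J52 · 65K10

## 1 Introduction

We study the problem
$$\min\{f(x):x\in D\},\tag{1}$$
where $D\subset\mathbb R^n$ is a convex body, $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, and $f+\frac\rho2|\cdot|^2$ is convex.

The function is known through an oracle that returns its value with an error of at most $\sigma$, and one subgradient with an error of at most $\theta$. The errors need not vanish or average out. This is the oracle model of Hare, Sagastizábal and Solodov [12]. Their bundle method reaches points that are critical within $\theta$, under conditions that include boundedness of its convexification parameters. They also raise the question of what accuracy one should aim for with such data. We answer that question for weakly convex functions, and for all deterministic methods at once. Two examples show what is involved.

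*Example 1 (Finite differences)* If $\nabla f$ is $\rho$-Lipschitz, forward differences with step $2\sqrt{\sigma/\rho}$ give the gradient within $2\sqrt{n\rho\sigma}$. So $\theta$ is no barrier when $\sigma$ is small. At a kink, however, differences fail even with exact values. For $f(x)=\max_i x_i$ at the origin, every step gives $(1,\dots,1)$, whose distance to $\partial f(0)$ is at least $\sqrt n-1$.

*Example 2 (Exhaustive search)* For $\sigma>0$, the best recorded point of a fine grid in $D$ is $3\sigma$-optimal. Its stationarity residual, defined in (4) below, is then $O(\sqrt{\rho\sigma})$. The dimension does not appear in this bound, but the number of calls is exponential in $n$. The question therefore has to be asked under a budget.

Our answer is given by the quantities
$$E(m):=\min\big\{L,\ \theta,\ (m\rho\sigma L^2)^{1/4},\ m\sqrt{\rho\sigma}\big\},\tag{2}$$
$$\Gamma(m):=\min\big\{LR,\ \theta R,\ (m\sigma L^2R^2)^{1/3},\ m^2\sigma\big\}.\tag{3}$$
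Given $L$ and $\rho$, any positive residual $\varepsilon\ge5000E(n)$ can be reached deterministically, with a number of calls polynomial in $n$, $L/\varepsilon$ and $\rho\operatorname{diam}(D)/\varepsilon$ (Theorem 10). Conversely, let $m=n/\log(N+2)\ge4096$, and let $D$ contain a ball of radius $E(m)/(16\rho)$. Then no deterministic method with $N$ calls can guarantee a residual below $E(m)/640$ (Theorem 12). For convex functions on a ball of radius $R$, the analogous statements hold for the optimality gap, with $\Gamma$ in place of $E$ (Theorems 9 and 12).

Work on nonvanishing errors has mostly concerned particular algorithms. These include subgradient methods [18,25], convex bundle methods [8], nonconvex bundle methods [12,20] and gradient sampling [5]. That an accuracy of order $\theta$ is attainable is classical, and we include it for completeness. For exact oracles, the optimal number of calls for weakly convex functions is found in [17].

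For *randomized* methods using only values of a convex function, the tolerable noise is known. Belloni, Liang, Narayanan and Rakhlin [4] reach a gap $O(n\sigma)$. Risteski and Li [23] show, up to logarithms, that a gap $\gamma$ on a ball is attainable with polynomially many calls exactly when
$$\sigma/\gamma\lesssim\omega:=\max\{\gamma/(LR\sqrt n),\ 1/n\};$$
see [21] for later work. By (3), the deterministic threshold is $\sigma/\gamma\approx\omega^2$.

*Deterministic* methods using only values go back to Nemirovski and Yudin [19, Ch. 9]. Their construction moves the apex of a pyramid uphill until a cone can be discarded, and it withstands small errors; see also [1]. With exact values, nearly $n^2$ calls suffice [22] and are needed at high accuracy [14]. Subgradients of nonsmooth functions have been estimated by differences at random points [16], or by using a known finite-max structure [10]. We know of no earlier determination of the deterministic noise threshold, and of no lower bound separating it from the randomized one.

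Our upper bounds rest on a fact used in the theory of generic differentiability [9]: a convex function is differentiable wherever a smooth function touches it from above. A discrete version of such a point can be found by a local *ascent*, and there noisy differences are reliable. To obtain the factor $n^2$ in (3), we combine this with the method of inscribed ellipsoids [26], taking differences along the contact points of the ellipsoid. The lower bound hides a direction that is almost orthogonal to all differences of query points. It is in the spirit of the lower bounds for deterministic volume computation [3].

Section 2 collects the ingredients. Sections 3 and 4 state and analyze the algorithms. Section 5 proves the lower bound, and Sect. 6 discusses the results.

### 1.1 General notation and assumptions

The norm $|\cdot|$ is Euclidean, $B_r(x)$ is a closed ball, and logarithms are natural. A convex body is a compact convex set with nonempty interior. Constants in $O(\cdot)$ are absolute.

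The assumptions on (1) hold throughout, with $L,\rho>0$. The upper bounds use them only near $D$, so they cover every lower-$\mathcal C^2$ function [24, Thm 10.33].

As in [6], for $x\in D$ we measure stationarity by
$$\pi(x):=\arg\min_{y\in D}\{f(y)+\rho|y-x|^2\},\qquad S(x):=2\rho|x-\pi(x)|.\tag{4}$$
With $N_D$ denoting the normal cone, the optimality condition is
$$2\rho(x-\pi(x))\in\partial f(\pi(x))+N_D(\pi(x)).\tag{5}$$
So $S(x)\le\varepsilon$ places $x$ within $\varepsilon/(2\rho)$ of a point $\bar x$ with $0\in\partial f(\bar x)+N_D(\bar x)+B_\varepsilon(0)$. The latter is the criticality condition of [12]. Taking the inner product of (5) with $x-\pi(x)$ shows that $S(x)\le L$ always holds.

## 2 Ingredients of the methods

### 2.1 Available information

At any $x\in\mathbb R^n$ the oracle returns $\tilde f(x)$ and $\tilde g(x)$ such that
$$|\tilde f(x)-f(x)|\le\sigma,\qquad \tilde g(x)\in\partial f(x)+B_\theta(0).\tag{6}$$
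A *deterministic method* chooses each query point, and its output in $D$, as a function of the earlier answers. We count oracle calls only; auxiliary computations are taken to be exact and free. In the searches below, the value recorded at the current point is kept and not recomputed.

### 2.2 Convex subproblems

Problem (1) will be reduced to subproblems with the following data:

- a convex body $K$ and a point $c$, with $c\in K\subset B_R(c)$;
- a convex function $F$ whose subgradients on $B_{2R}(c)$ have norm at most $M$;
- an oracle for $F$ satisfying (6), whose values are written $\tilde F$;
- a tolerance $0<\gamma\le MR$.

The task is to find
$$z\in K\quad\text{with}\quad F(z)\le F^*+\gamma,\qquad F^*:=\min_KF.\tag{7}$$

Suppose that for each $y\in K$ we can produce a vector $g$ with
$$|g|\le2M,\qquad F(y')\ge F(y)+\langle g,y'-y\rangle-\gamma/2\quad\text{for all }y'\in K.\tag{8}$$
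Then (7) is solved by the projected subgradient scheme
$$y^1=c,\qquad y^{j+1}=\operatorname{proj}_K(y^j-\alpha g^j),\qquad z=\frac1J\sum_{j=1}^Jy^j,\tag{9}$$
where $J=\lceil16M^2R^2/\gamma^2\rceil$ and $\alpha=R/(2M\sqrt J)$. Indeed, let $y^*$ be a minimizer. Expanding $|y^{j+1}-y^*|^2$ and summing gives
$$\frac1J\sum_j\langle g^j,y^j-y^*\rangle\le\frac{R^2}{2\alpha J}+2\alpha M^2=\frac{2MR}{\sqrt J}\le\frac\gamma2,$$
and (7) follows from (8) and convexity.

### 2.3 Inscribed ellipsoids and some basic relations

A convex body $P$ is in *John position* if its inscribed ellipsoid of largest volume is $B_1(0)$. An affine change of coordinates always achieves this. By John's theorem [13], [2, Thm 3.1], there are then at most $n(n+3)/2$ unit vectors $u_i$ on the boundary of $P$, called contact points, and weights $\lambda_i>0$ such that
$$\sum_i\lambda_iu_i=0,\qquad\sum_i\lambda_iu_iu_i^{\top}=I.\tag{10}$$
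In particular $\sum_i\lambda_i=n$. Also $\langle u_i,y\rangle\le1$ on $P$, since a hyperplane supporting $P$ at $u_i$ supports the ball.

Item (ii) below is a shallow-cut form of the volume inequality of [15,26].

**Lemma 3** *Let $P$ be in John position.*

*(i) For all $v\in\mathbb R^n$ and $y\in P$, we have $|\langle v,y\rangle|\le2n\max_i|\langle v,u_i\rangle|$.*

*(ii) If $|e|=1$, every ellipsoid contained in $\{y\in P:\langle e,y\rangle\le1/2\}$ has volume at most $0.99\operatorname{vol}B_1(0)$.*

*Proof* The numbers $\lambda_i\langle u_i,y\rangle$ sum to zero, and their positive parts sum to at most $n$. Hence $\sum_i\lambda_i|\langle u_i,y\rangle|\le2n$. Item (i) follows from $\langle v,y\rangle=\sum_i\lambda_i\langle v,u_i\rangle\langle u_i,y\rangle$.

For (ii), write the ellipsoid as $b+AB_1(0)$ with $A$ symmetric positive definite, and suppose that $\det A>0.99$. The body $P$ is an intersection of half-spaces $\langle u,\cdot\rangle\le1$ with $|u|\le1$, among which we include those given by the $u_i$. For each such $u$, the inclusion $b+Au\in P$ gives
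$$\langle Au,u\rangle\le1-\langle u,b\rangle.\tag{11}$$
By (10) and (11), $\operatorname{tr}A\le n$. So the eigenvalues $\nu_j$ of $A$ satisfy $\det A\le\prod_j\nu_je^{1-\nu_j}$. Each factor is at most $1$, hence each exceeds $0.99$. This forces $0.8\le\nu_j\le1.2$.

Put $C=A+bb^\top/4$. By (11), $\langle Cu,u\rangle^{1/2}\le1-\langle u,b\rangle/2$. Thus the ellipsoid $b/2+C^{1/2}B_1(0)$ lies in $P$, and
$$1\ge\det C=\det A\,\big(1+\langle A^{-1}b,b\rangle/4\big)\ge0.99\,(1+|b|^2/4.8).$$
It follows that $|b|<1/4$. Then $\langle e,b+Ae\rangle>0.8-0.25>1/2$, a contradiction. □

## 3 Algorithm statement

The first procedure supplies the vectors needed in (9) from function values.

**Algorithm 4** (*Subgradient by Ascent*) A point $y\in K$ is given.

**Step 0 (initialization)** Set $x=y$ and
$$d=\frac{\gamma}{8M},\quad\delta=\frac\gamma{8R},\quad\beta=\frac{4M}d,\quad t=\frac{\delta}{2\beta\sqrt n},\quad\tau=\frac{\beta t^2}2=\frac{\gamma^3}{2^{14}nM^2R^2}.$$
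Write $\Phi=\tilde F-\frac\beta2|\cdot-y|^2$.

**Step 1 (ascent)** Evaluate the $2n$ coordinate neighbors $x'=x\pm te_i$. If one of them has $\Phi(x')>\Phi(x)+\tau$, replace $x$ by the first such point and repeat this step.

**Step 2 (output)** Return $x$ and $g=\beta(x-y)$. □

The second procedure solves (7) directly. Its tolerance to noise does not depend on $M$.

**Algorithm 5** (*Inscribed Ellipsoids with Cuts by Ascent*)

**Step 0 (initialization)** Set $a=1/(200n)$, $T=\lfloor100n\log(8MR/\gamma)\rfloor+1$, $P^1=K$ and $k=1$.

**Step 1 (normalization and level)** Pass to affine coordinates in which $P^k$ is in John position, with contact points $u_i$. Evaluate the center $x=0$. Let $z^k$ be the center with the lowest recorded value so far, and set
$$\ell^k=\tilde F(z^k)-\gamma/4,\qquad G=\tilde F-\ell^k,\qquad\chi=1-16|\cdot|^2.$$

**Step 2 (ascent)** Evaluate all the points $x'=x\pm\frac a4\chi(x)u_i$. If one of them has
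$$\chi(x')G(x')>(1+a^2)\chi(x)G(x),\tag{12}$$
replace $x$ by the first such point and repeat this step.

**Step 3 (cut and loop)** If $x=0$, return $z^k$. Otherwise set
$$P^{k+1}=\{y\in P^k:\langle x,y\rangle\le\tfrac32|x|^2\}.$$
If $k=T$, return $z^k$. If not, increase $k$ by 1 and go to Step 1. □

The weight $\chi$ acts like the cutoff functions in interior estimates for elliptic equations. It confines the ascent to $B_{1/4}(0)$, however steep $F$ may be.

We now have three solvers for (7):

- **(A)** scheme (9) with the subgradients of the oracle;
- **(B)** scheme (9) with the vectors from Algorithm 4;
- **(C)** Algorithm 5.

The outer method applies one of them to local convexifications of $f$, as in [7,11].

**Algorithm 6** (*Outer Method*) A target $0<\varepsilon\le L$ and one of the three solvers are given.

**Step 0 (initialization)** Choose $c\in D$. Set $R=\varepsilon/(2\rho)$, $\gamma=\rho R^2/32$ and $M=3L$.

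**Step 1 (subproblem)** Apply the solver to $F=f+\rho|\cdot-c|^2$ and $K=D\cap B_R(c)$, obtaining $z$.

**Step 2 (stopping test and loop)** If $|z-c|\le R/2$, return $c$. Otherwise set $c=z$ and go to Step 1. □

## 4 Convergence properties

### 4.1 What the ascent produces

**Lemma 7** *If $\sigma\le\tau$, Algorithm 4 stops after $O(n^2M^2R^2/\gamma^2)$ calls. Its output satisfies*
$$|x-y|\le d,\qquad|g-p|\le\delta\quad\text{for every }p\in\partial F(x),$$
*and $g$ satisfies (8).*

*Proof* Since $\gamma\le MR$, we have $d\le R/8$, $\delta\le M/8$, $t\le d/64$ and $2\tau<Md$.

Suppose that the current point lies in $B_d(y)$. Its neighbors then lie in $B_{2R}(c)$. If a neighbor $x'$ is accepted, then $\Phi(x')\ge\Phi(y)$, so $s=|x'-y|$ satisfies $\beta s^2/2\le Ms+2\tau$. If $s>d$, the left side exceeds $2Ms$, giving $Md<2\tau$, which is false. Hence all accepted points lie in $B_d(y)$.

It follows that $\Phi$ increases by at most $Md+2\tau$ in total. So there are at most $2+Md/\tau=O(nM^2R^2/\gamma^2)$ moves, and each round costs $2n$ calls.

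At the final point, the failure of the test and the subgradient inequality give, for each $i$ and both signs,
$$\pm tp_i\le F(x\pm te_i)-F(x)\le\pm tg_i+\frac{\beta t^2}2+\tau+2\sigma\le\pm tg_i+4\tau.\tag{13}$$
Thus $|p-g|\le4\tau\sqrt n/t=\delta$, and $|g|\le2M$. Finally, for $y'\in K$,
$$F(y')\ge F(x)+\langle p,y'-x\rangle\ge F(y)+\langle g,y'-y\rangle-2Md-2R\delta,$$
and $2Md+2R\delta=\gamma/2$. □

**Lemma 8** *If $\sigma\le\gamma/(400n)^2$, Step 2 of Algorithm 5 ends after $O(n^4\log(2MR/\gamma))$ calls, all made in $K$. Its final point satisfies $|x|<1/4$ and*
$$\langle x,y\rangle<\tfrac32|x|^2\qquad\text{for all }y\in P^k\text{ with }F(y)\le\ell^k.\tag{14}$$

*Proof* We work in the coordinates of Step 1. The change of coordinates affects neither convexity nor the errors in the values.

Let $|x|<1/4$, $t=a\chi(x)/4$ and $x'=x\pm tu_i$. Then
$$\chi(x')=\chi(x)(1-\zeta),\qquad\zeta:=\pm8a\langle x,u_i\rangle+a^2\chi(x),\qquad|\zeta|\le2.1a.\tag{15}$$
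So $\chi(x')>0$, and by induction every evaluated point has norm below $1/4$. In particular it lies in the interior of $K$.

The product $\chi G$ starts at $G(0)\ge\gamma/4$ and never exceeds $2MR+2\sigma+\gamma/4\le3MR$. By (12), there are $O(a^{-2}\log(2MR/\gamma))$ moves. Each round costs $O(n^2)$ calls, which gives the stated count.

Now let $x$ be the final point, and abbreviate $G=G(x)$, $\chi=\chi(x)$. As $G\ge\chi G\ge\gamma/4$, we have $\sigma\le a^2G$. Since (12) fails at every neighbor, (15) gives
$$\frac{G(x')}{G}\le\frac{1+a^2}{1-\zeta}\le1+\zeta+2\zeta^2+2a^2\le1\pm8a\langle x,u_i\rangle+12a^2.$$
Take $p\in\partial F(x)$. Then
$$\pm t\langle p,u_i\rangle\le G(x')-G+2\sigma\le\pm8aG\langle x,u_i\rangle+14a^2G.$$
Dividing by $t$ and setting $g=32Gx/\chi$, we obtain
$$|\langle p-g,u_i\rangle|\le56aG/\chi\quad\text{for all }i.\tag{16}$$

Let $y\in P^k$ satisfy $F(y)\le\ell^k$. By convexity,
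$$\langle p,y-x\rangle\le\ell^k-F(x)\le-G+a^2G.$$
Applying Lemma 3(i) to $y$ and to $4x\in P^k$, and using (16), we get $|\langle p-g,y-x\rangle|\le168naG/\chi$. Therefore
$$\langle g,y-x\rangle\le-G+a^2G+0.84\,G/\chi.$$
Multiplying by $\chi/G$ yields
$$32\langle x,y\rangle-32|x|^2\le-\chi+a^2+0.84=16|x|^2-0.16+a^2<16|x|^2,$$
which is (14). □

### 4.2 Convex and nonconvex problems

**Theorem 9** (Convex functions) *In the setting of Sect. 2.2, each solver finds a point satisfying (7) under the following condition.*

| Solver | Condition | Oracle calls |
|---|---|---|
| (A) | $\theta\le\gamma/(4R)$ | $O\big((MR/\gamma)^2\big)$ |
| (B) | $\sigma\le\gamma^3/(2^{14}nM^2R^2)$ | $O\big(n^2(MR/\gamma)^4\big)$ |
| (C) | $\sigma\le\gamma/(400n)^2$ | $O\big(n^5\log^2(2MR/\gamma)\big)$ |

*Solvers (A) and (C) call the oracle only in $K$, and (B) only in $B_{2R}(c)$. In particular, for an $L$-Lipschitz convex function on a ball of radius $R$, every positive gap $\gamma\ge400^2\,\Gamma(n)$ is attained with a number of calls polynomial in $n$ and $LR/\gamma$.*

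*Proof* In case (A), the subgradients of the oracle satisfy (8), because $K$ has diameter at most $2R$. In case (B), (8) holds by Lemma 7. Both cases then follow from Sect. 2.2.

In case (C), the number of calls follows from Lemma 8 and the value of $T$. Let $z$ be the output and $\ell=\tilde F(z)-\gamma/4$ the last level, so that $\ell\le\ell^k$ for all $k$. For a minimizer $y^*$, put
$$Q=y^*+\frac\gamma{8MR}(K-y^*)\subset K.$$
On $Q$ we have $F\le F^*+\gamma/4$.

Suppose that $F^*+\gamma/4\le\ell$. By (14) and induction, $Q\subset P^k$ for every $k$, and the ascent never ends at $x=0$. So $T$ cuts are made. Each lies at distance $\frac32|x|<\frac12$ from the center, in the coordinates of its iteration.

Let $v^k$ be the largest volume of an ellipsoid in $P^k$, measured in the original coordinates. Volume ratios are affine invariants, so Lemma 3(ii) and the inclusion $Q\subset P^{T+1}$ give
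$$\Big(\frac\gamma{8MR}\Big)^nv^1\le v^{T+1}\le0.99^Tv^1\le e^{-T/100}v^1.$$
This contradicts the choice of $T$. Hence $\ell<F^*+\gamma/4$, and $F(z)\le\ell+\gamma/4+\sigma\le F^*+\gamma$.

For the last assertion, the center of the ball suffices if $\gamma\ge LR$. Otherwise one of the three conditions holds with $M=L$. □

**Theorem 10** (Weakly convex functions) *Let $0<\varepsilon\le L$, and let $\Delta\le L\operatorname{diam}D$ be the optimality gap of the starting point. In each case below, Algorithm 6 stops after at most $1+19\rho\Delta/\varepsilon^2$ iterations, at a point $c$ with $S(c)\le\varepsilon$.*

| Solver | Condition | Calls per iteration |
|---|---|---|
| (A) | $\varepsilon\ge256\,\theta$ | $O\big((L/\varepsilon)^2\big)$ |
| (B) | $\varepsilon\ge600\,(n\rho\sigma L^2)^{1/4}$ | $O\big(n^2(L/\varepsilon)^4\big)$ |
| (C) | $\varepsilon\ge5000\,n\sqrt{\rho\sigma}$ | $O\big(n^5\log^2(2L/\varepsilon)\big)$ |

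*All calls are made in $D$ in cases (A) and (C), and within distance $\varepsilon/\rho$ of $D$ in case (B). Since $S\le L$ on $D$, every positive residual $\varepsilon\ge5000E(n)$ is attainable.*

*Proof* The function $F$ is $\rho$-strongly convex. On $B_{2R}(c)$ its subgradients have norm at most $L+4\rho R\le3L$. Adding the known quadratic to the answers gives an oracle for $F$ with the same errors. Moreover,
$$\gamma=\frac{\varepsilon^2}{128\rho},\qquad\frac\gamma R=\frac\varepsilon{64},\qquad\frac{MR}\gamma=\frac{192L}\varepsilon,\qquad\frac{\gamma^3}{2^{14}nM^2R^2}=\frac{\varepsilon^4}{9\cdot2^{33}n\rho L^2}.$$
So each condition implies the corresponding one in Theorem 9, and $z$ satisfies (7).

Let $q$ minimize $F$ on $K$. Strong convexity gives $\frac\rho2|z-q|^2\le\gamma$, that is, $|z-q|\le R/4$. If the method stops, then $|q-c|<R$. Thus $q$ minimizes $F$ on all of $D$, so $q=\pi(c)$ and $S(c)\le2\rho R=\varepsilon$.

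If the method does not stop, then
$$f(z)=F(z)-\rho|z-c|^2\le F(c)+\gamma-\rho R^2/4=f(c)-7\gamma.$$
This can happen at most $\Delta/(7\gamma)\le19\rho\Delta/\varepsilon^2$ times. □

*Remark 1 (Unknown noise level)* The target need not be matched to $\sigma$ in advance. At each center, run (B) and (C) for all targets $\varepsilon_j=2^j\varepsilon\le L$, $j\ge0$, with the associated $R_j$ and $\gamma_j$. Abort any run that exceeds its bound on calls. Move to an output $z$ with $\tilde f(z)\le\tilde f(c)-\gamma_0$ if there is one, and stop otherwise. There are at most $(\Delta+2\sigma)/\gamma_0$ moves.

At the last center, take the least $j$ for which the condition of (B) or (C) holds. Then $2\sigma\le\gamma_j$, and the corresponding $z$ and $q$ satisfy $F(c)\le F(z)+2\gamma_j\le F(q)+3\gamma_j$. So $|c-q|<R_j$ and $S(c)\le\varepsilon_j$. If there is no such $j$, use $S(c)\le L$. In both cases
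$$S(c)=O\big(\varepsilon+\min\{(n\rho\sigma L^2)^{1/4},\,n\sqrt{\rho\sigma}\}\big).$$

## 5 A lower bound for all deterministic methods

Fix a deterministic method that makes at most $N$ calls. It may know $D$, $L$, $\rho$, $\sigma$ and $\theta$, and may query any point of $\mathbb R^n$. Put
$$m:=\frac n{\log(N+2)},\qquad\kappa:=\frac2{\sqrt m},$$
and assume $m\ge4096$, so that $\kappa\le1/32$.

We first run the method on a fixed radial function. We then tilt the tangent planes it has seen near the origin, in a direction it cannot detect. The symbols $\beta$, $\delta$ and $r$ are local to this section.

Let $R>0$ and $0<\delta\le L/2$, and set
$$\mu=\min\Big\{\frac L2,\frac\delta{2\kappa}\Big\}\ge\delta,\qquad r=\frac{8\delta R}\mu\le8R,\qquad\beta=\frac\mu r,$$
$$H(x)=\begin{cases}\beta|x|^2/2,&|x|\le r,\\ \mu|x|-\mu r/2,&|x|\ge r.\end{cases}$$
The function $H$ is convex. Its gradient is $\beta$-Lipschitz, is parallel to $x$, and has norm $\min\{\beta|x|,\mu\}$. Also,
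$$H(x)-\langle\nabla H(x),x\rangle=-|\nabla H(x)|^2/(2\beta).\tag{17}$$

Answer each query $x$ with $(H(x),\nabla H(x))$. Let $\bar x$ be the output, and let $X$ consist of the query points, $\bar x$ and $0$.

For a fixed unit vector $v$ and a uniformly random unit vector $w$, the probability that $|\langle w,v\rangle|>\kappa$ is at most $2e^{-n\kappa^2/2}=2(N+2)^{-2}$ [2, Lemma 2.2]. The set $X$ has fewer than $(N+2)^2/2$ pairs. Hence there is a unit vector $w$ with
$$|\langle w,x-x'\rangle|\le\kappa|x-x'|\qquad\text{for all }x,x'\in X.\tag{18}$$

Call $x\in X$ *inner* if $|x|\le r/2$, and *outer* otherwise. Let $\delta_x=\delta$ for inner points and $\delta_x=0$ for outer ones. Define
$$A_x(y)=H(x)+\langle\nabla H(x)-\delta_xw,\ y-x\rangle,\qquad f=\max_{x\in X}A_x.\tag{19}$$
This function is convex, and it is $L$-Lipschitz because $\mu+\delta\le L$.

**Lemma 11** *The function (19) has the following properties.*

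*(i) For every $x\in X$, we have $\nabla H(x)\in\partial f(x)+B_{2\delta}(0)$ and*
$$0\le f(x)-H(x)\le\max\Big\{\frac{64\delta^3R}{mL^2},\ \frac{256\,\delta R}{m^2}\Big\}.\tag{20}$$

*(ii) $f(Rw)\le-\delta R/2$.*

*Proof* Fix $x\in X$. We have $A_x(x)=H(x)$, and $A_{x'}(x)\le H(x)$ for every outer $x'$.

Let $x'$ be inner, and put $s=|x-x'|$. Since $H$ is quadratic on $B_{r/2}(x')$ and convex everywhere,
$$H(x)-H(x')-\langle\nabla H(x'),x-x'\rangle\ge\tfrac\beta2\,s\min\{s,r/2\}.$$
Together with (18), this gives
$$A_{x'}(x)-H(x)\le\delta\kappa s-\tfrac\beta2\,s\min\{s,r/2\}.$$
For $s>r/2$ the right side equals $s(\delta\kappa-\mu/4)<0$. So $A_{x'}(x)>H(x)$ requires $\beta s\le2\delta\kappa$. In all cases
$$A_{x'}(x)-H(x)\le\frac{\delta^2\kappa^2}{2\beta}=\frac{4\kappa^2\delta^3R}{\mu^2},$$
and substituting $\mu$ and $\kappa$ gives (20).

If $f(x)=H(x)$, the piece $A_x$ is active at $x$, and its slope is within $\delta$ of $\nabla H(x)$. Otherwise an inner piece with $\beta s\le2\delta\kappa$ is active, and its slope is within $\delta+2\delta\kappa\le2\delta$ of $\nabla H(x)$. This proves (i).

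For (ii), relation (17) gives
$$A_x(Rw)=-\frac{|\nabla H(x)|^2}{2\beta}+R\langle\nabla H(x),w\rangle-\delta_x\big(R-\langle w,x\rangle\big).$$
By (18) with $x'=0$, we have $|\langle w,x\rangle|\le\kappa|x|$ and $|\langle w,\nabla H(x)\rangle|\le\kappa|\nabla H(x)|$. Recall that $\kappa\mu\le\delta/2$. For outer $x$, we have $\mu/2\le|\nabla H(x)|\le\mu$, so
$$A_x(Rw)\le-\mu r/8+\kappa\mu R\le-\delta R/2.$$
For inner $x$,
$$A_x(Rw)\le\kappa\mu R/2-\delta R+\delta\kappa r/2\le\delta R\,(1/4-1+1/8)\le-\delta R/2.\qquad\square$$

**Theorem 12** (Lower bound) *Consider any deterministic method that makes at most $N$ calls, and suppose that $m=n/\log(N+2)\ge4096$.*

*(i) If $D$ contains a ball of radius $R$, there are a convex $L$-Lipschitz function $f$ and an oracle satisfying (6) for which the output $\bar x$ has*
$$f(\bar x)-\min_Df\ge\Gamma(m)/512.$$

*(ii) If $D$ contains a ball of radius $E(m)/(16\rho)$, there are a convex (hence $\rho$-weakly convex) $L$-Lipschitz function $f$ and an oracle satisfying (6) for which*
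$$S(\bar x)\ge E(m)/640.$$

*Proof* We may assume that $\sigma,\theta>0$ and that the ball is centered at $0$. For (i), take $\delta=\Gamma(m)/(256R)$. For (ii), take $\delta=E(m)/16$ and $R=\delta/\rho$. In both cases $2\delta\le\min\{L,\theta\}$, and the right side of (20) is at most $\sigma$.

Let $f$ be given by (19). Let the oracle return $(H,\nabla H)$ on $X$, and exact information on $f$ elsewhere. By Lemma 11(i), it satisfies (6). Being deterministic, the method makes the same queries with this oracle as before, and outputs $\bar x$.

Since $f(\bar x)\ge H(\bar x)\ge0$, Lemma 11(ii) shows that the gap is at least $\delta R/2$. This proves (i).

For (ii), suppose that $S(\bar x)\le\delta/40$, and write $\pi=\pi(\bar x)$. Then $|\bar x-\pi|\le R/80$. By (5), convexity of $f$ and the inclusion $Rw\in D$,
$$f(Rw)\ge f(\pi)-\frac\delta{40}\Big(|\bar x|+\frac{81}{80}R\Big).\tag{21}$$

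If $|\bar x|\le8R$, we use the piece at $0$ and (18):
$$f(\pi)\ge A_0(\pi)=-\delta\langle w,\pi\rangle\ge-\delta\,(\kappa|\bar x|+R/80)\ge-\tfrac{21}{80}\delta R.$$
Then (21) gives $f(Rw)\ge-0.49\,\delta R$.

If $|\bar x|>8R$, then $|\bar x|>r$, and we use the piece at $\bar x$:
$$f(\pi)\ge A_{\bar x}(\pi)\ge\mu\,(|\bar x|/2-R/80)\ge\delta|\bar x|/4.$$
Then (21) gives $f(Rw)>0$.

Both cases contradict Lemma 11(ii). Hence $S(\bar x)>\delta/40=E(m)/640$. □

## 6 Putting the results in perspective

### 6.1 Relation with inexact bundle methods

The criticality bound of [12] depends on $\theta$ alone. Theorems 10 and 12 tell when this order is the best possible. Assume $\theta\le L$ and the hypotheses of Theorem 12(ii). Up to constants and logarithms, no deterministic method with a polynomial budget can improve on it once
$$\sigma\gtrsim\frac{\theta^2}{\rho}\max\Big\{\frac{\theta^2}{nL^2},\frac1{n^2}\Big\}.$$
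Well below this level, the function values alone give a smaller residual.

Solver (A) ignores the values, while (B) and (C) ignore the subgradients. So combining the two kinds of information improves the worst-case residual by at most a logarithmic factor over the better of the two. It may still reduce the number of calls.

### 6.2 Relation with randomized methods

The function (19) depends on the query points, so Theorem 12 does not apply to randomized methods. In fact its conclusion is false for them. When $\sigma\le\gamma/n$, the annealing method of [4] solves the convex problem with expected gap $O(\gamma)$, using polynomially many values. It can serve as the solver in Algorithm 6, repeated to raise the probability of success. This gives the residual $O(\sqrt{n\rho\sigma})$ with high probability.

For large $L$ and $\theta$, Theorem 12 forces on deterministic methods a residual of order $n\sqrt{\rho\sigma}/\log N$. The price of determinism in this regime is therefore at least of order $\sqrt n/\log N$ in the residual, and $n/\log^2N$ in the convex gap.

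### 6.3 What is not settled

Our upper and lower bounds differ by a factor $O(\log N)$ for the residual and $O(\log^2N)$ for the gap.

For the third terms of (2) and (3), the dependence on $N$ in the lower bound is real. Split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. In Algorithm 4, replace the directions $\pm e_i$ by $\frac12$-nets of the unit spheres of these blocks, each with at most $5^k$ points. The argument of (13) then bounds the norm of each block of $p-g$ by $8\tau/t$. So $n$ may be replaced by $4\lceil n/k\rceil$ in $t$ and $\tau$, at the price of a factor $O(5^k)$ in the number of calls. We do not know whether the fourth terms admit a matching improvement.

The numbers of calls in cases (B) and (C) are not claimed to be optimal, and we have not analyzed the arithmetic cost of the ellipsoid computations. The results also do not cover the lower-$\mathcal C^1$ functions of [12,20] that fail to be weakly convex.
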